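\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DontPrintSemicolon
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Horizon-Free Regret for Stochastic Shortest Path\\ from Linear Realizability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
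\maketitle

\begin{abstract}
We study stochastic shortest path (SSP) when the only structural assumption is that the optimal state-action cost-to-go is linear in $d$ known features. Given a bound $B$ on the optimal cost-to-go, our algorithm has regret $\tilde O(2^{O(d)}B\sqrt K)$ over $K$ episodes. The bound is independent of the numbers of states and actions, and logarithmic in the inverse of the smallest cost. We show that $2^{\Omega(d)}B\sqrt K$ is necessary for large $K$. In earlier guarantees under this assumption, either the horizon appears in an exponent or the rate in $K$ degrades with $d$. The algorithm runs stationary greedy policies and needs no simulator. It explores with reflections of plausible weight vectors, which need not be plausible themselves.
\end{abstract}

\section{Introduction}

Linear function approximation (LFA) lets a reinforcement learning agent replace a table of values by $d$ weights. The most basic requirement on the features is \emph{realizability}: the optimal state-action cost-to-go $Q^\star$ should be linear in them. Regret bounds usually require much more. \citet{vial}, who began the study of LFA for stochastic shortest path (SSP), assume linear costs and linear transitions. They name realizability as the assumption one would prefer, and set it aside because of exponential lower bounds.

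For horizon $H$, those lower bounds have the form $2^{\Omega(\min\{d,H\})}$. They exclude polynomial dependence on $d$, but say little about problems with few features and long episodes. There one can still hope for two properties:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Parametric rate:} regret of order $\sqrt K$ in the number of episodes, for every $d$ and for any numbers of states and actions.
\item \textit{No curse of horizon:} regret and running time at most polynomial in the horizon, with a degree independent of $d$.
\end{itemize}

To our knowledge, no existing method has both under realizability alone. Backward regression with a simulator finds an $\varepsilon$-optimal policy from $\tilde O(H^5d^{H+1}/\varepsilon^2)$ samples \citep{was}, because errors are amplified at every stage. Searching over the greedy policies of a grid of weight vectors takes $(H/\varepsilon)^{O(d)}$ episodes, which corresponds to regret $K^{1-\Theta(1/d)}$.

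{\bf Contributions:} We obtain both properties, and our regret bound is only logarithmic in the horizon. Up to logarithms, the whole price of dropping the linear transition model is a factor $2^{\Theta(d)}$.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Reflections and frames:} Section \ref{secFrames} shows how concavity of the Bellman residual lets one failed policy exclude a large region of weight vectors. The geometric object this requires is called a frame.
\item \textit{Regret bound with oracle:} Section \ref{secRegret} gives an algorithm with horizon-free $\sqrt K$ regret, assuming an oracle that returns frames (Theorem \ref{thmGeneral}).
\item \textit{Oracle implementation:} Section \ref{secOracle} constructs the frames. The resulting algorithm is deterministic, has regret $\tilde O(2^{O(d)}B\sqrt K)$, and makes $2^{O(d)}$ greedy minimizations per step (Theorem \ref{thmMain}).
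\item \textit{Lower bound:} Section \ref{secLower} shows that the coefficient of $B\sqrt K$ must be exponential in $d$ (Theorem \ref{thmLower}).
\item \textit{Extensions:} Section \ref{secExt} shows that, with a fixed initial state, only the optimal \emph{advantages} need be linear. It also covers approximation error, finite horizons and average costs.
\end{itemize}

\subsection{Related work}

{\bf SSP with LFA:} In the model of \citet{vial}, \citet{chen} gave an efficient algorithm with regret $\tilde O(\sqrt{d^3B_\star^2T_\star K})$ and an inefficient one with regret $\tilde O(d^{3.5}B_\star\sqrt K)$. Here $B_\star$ and $T_\star$ bound the expected cost and hitting time of the optimal policy. \citet{min} and \citet{di} treat linear mixtures, and \citet{zhang} give horizon-free regret for finite horizon linear MDPs. These bounds are polynomial in $d$, and all of them rely on a linear transition model.

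{\bf Realizability, lower bounds:} The exponential bound is due to \citet{was}. It persists under a constant suboptimality gap \citep{wwk} and, with a smaller exponent, with polynomially many actions \citep{wsg}. \citet{foster} give a regret version.

{\bf Realizability, upper bounds:} Polynomial guarantees are known under further conditions. These include deterministic systems \citep{wen}, a linear optimal state value \citep{bilinear}, a gap together with revisits \citep{li}, and Bellman completeness \citep{zanette}. For deterministic transitions and few actions, \citet{wsg} give a planner with polynomial query cost, and \citet{kane} give algorithms with running time $\exp(\tilde O(\min\{d,\sqrt H\}))$.

{\bf Techniques:} Our test statistic is a sum of Bellman residuals, as in \citet{jiang}. Written in terms of advantages, it is the identity behind the estimators of \citet{murphy} and \citet{robins}. Discarding regions by convex extrapolation is classical in zeroth-order optimization \citep{ny,agarwal}. Frames are related to the covering of a convex body by smaller copies of itself \citep{bezdek}, and single-exponential constructions of nets were known \citep{dadush}. The new step is to play reflected weight vectors, which keeps the algorithm optimistic while limiting how often it can fail.

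\section{Preliminaries} \label{secPrelim}

{\bf Notation:} Sums and scalar multiples of sets are in the Minkowski sense. A polytope is always bounded and has nonempty interior. Logarithms are natural, $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

{\bf SSP:} An instance has finite state and action sets, a transition kernel $P$, costs $c$, and an absorbing, cost-free state $s_{goal}$. The agent knows neither $P$ nor $c$. A policy is proper if it reaches $s_{goal}$ almost surely from every state.

\begin{ass}[Basic properties] \label{assBasic}
Some policy is proper, and $0<c_{min}\le c(s,a)\le1$ whenever $s\ne s_{goal}$.
\end{ass}

The optimal cost-to-go $J^\star$ is then the unique solution of
\begin{equation} \label{eqBellman}
J^\star(s)=\min_aQ^\star(s,a),\qquad Q^\star(s,a)=c(s,a)+\sum_{s'}P(s'|s,a)J^\star(s')
\end{equation}
with $J^\star(s_{goal})=0$ \citep{bt}. Let $B_\star=\max_sJ^\star(s)$.

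{\bf Linearity:} The following is our only structural assumption.

\begin{ass}[Realizability] \label{assReal}
There are features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|_2\le1$ and an unknown $w^\star\in\R^d$ such that $Q^\star(s,a)=\phi(s,a)^\trans w^\star$ for all $(s,a)$. The agent knows numbers $B\ge\max\{B_\star,1\}$ and $W\ge\|w^\star\|_2+1$.
\end{ass}

For $w\in\R^d$, define the predicted cost-to-go, the greedy policy and the predicted advantage by
\[
J_w(s)=\min_a\phi(s,a)^\trans w,\qquad \pi_w(s)\in\argmin_a\phi(s,a)^\trans w,\qquad \Delta_w(s,a)=\phi(s,a)^\trans w-J_w(s).
\]
A \emph{greedy minimization} is a computation of $\pi_w(s)$ and its feature vector at the current state. The algorithm has no other access to the features.

\begin{rem}[Scope]
The linear SSPs of \citet{vial} are realizable with $\|w^\star\|_2\le\sqrt d(1+B_\star)$. As in that paper and in \citet{wsg}, one weight vector serves all states. Unlike \citet{vial}, we need an upper bound on $B_\star$. We do not need to know $c_{min}$ or $K$, and $W$ will appear only inside logarithms.
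\end{rem}

{\bf Regret:} Episode $k$ starts from a state $s_1^k\ne s_{goal}$, which may depend on the past in any way, and ends at $s_{goal}$. We number steps consecutively across episodes. At step $t$ the agent is in state $s_t$, takes action $a_t$, pays $c_t=c(s_t,a_t)$ and moves to $s_t'$. Let $o_t=1$ if step $t$ opens an episode, and $o_t=0$ otherwise. Define
\[
C_t=\sum_{\tau\le t}c_\tau,\qquad G_t=\sum_{\tau\le t}o_\tau J^\star(s_\tau).
\]
If the $K$ episodes take $T<\infty$ steps, the regret is $R(K)=C_T-G_T$. Otherwise it is infinite. Throughout, $L=\log(2BWK/(c_{min}\delta))$, where $\delta\in(0,1)$ is the failure probability.

\section{Reflections and frames} \label{secFrames}

We score a weight vector $w$ at step $t$ by
\begin{equation} \label{eqScore}
f_t(w)=c_t-\Delta_w(s_t,a_t)-o_tJ_w(s_t)=c_t-\phi(s_t,a_t)^\trans w+(1-o_t)J_w(s_t).
\end{equation}
The second form shows that $f_t$ is concave and $2$-Lipschitz.

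Suppose we run $\pi_u$ for some episodes, and let $F$ be the sum of the resulting scores. Then $F(u)$ is the cost paid minus the cost that $u$ predicted, so it bounds the regret if $u$ is optimistic. On the other hand, $F(w^\star)$ is a martingale, so $|F(w^\star)|\le\beta$ for a tolerance $\beta$ of square-root order.

The usual algorithm plays an optimistic $u$ that satisfies all such constraints. But the set $\{|F|\le\beta\}$ can be a thin curved shell, and a failure of $u$ may remove only a tiny patch of it. We rely instead on the following consequence of concavity:
\begin{equation} \label{eqReflect}
F(x)\le\beta\quad\text{and}\quad F(2x-u)\ge-\beta\qquad\Longrightarrow\qquad F(u)\le2F(x)-F(2x-u)\le3\beta.
\end{equation}
Let $D$ be a convex set known to contain $w^\star$. If $F<-\beta$ at a point deep inside $D$, a supergradient cuts off a large part of $D$. Otherwise, \eqref{eqReflect} shows that $u$ cannot fail if it is the reflection through $w^\star$ of a deep point. A failure of $u$ therefore excludes every midpoint between $u$ and a deep point. This region is large relative to $D$, however small $\beta$ is. The next definition discretizes the argument.

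\begin{defn}[Frame] \label{defFrame}
Let $g$ be an interior point of a polytope $D$. The \emph{core} of $D$ at $g$ is $\Sigma=(D-g)\cap(g-D)$. A \emph{frame} of $D$ is a pair $(g,X)$, with $X$ finite, such that
\[
X\subset2(D-g)\qquad\text{and}\qquad D-g\subset X+\tfrac1{32}\Sigma.
\]
Its \emph{size} is $|X|$, its \emph{candidates} are $U=g+3X$, and its \emph{probes} are $Y=g+\frac14X$.
\end{defn}

Candidates are the vectors we play, and they may lie outside $D$. Probes are the deep points we monitor. The following facts are proved in Appendix \ref{appPrelim}.

\begin{lem}[Frame geometry] \label{lemFrame}
Let $(g,X)$ be a frame of $D$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=0pt]
\item We have $g\in\conv U$. For every $x\in D$, we have $2x-g\in\conv\{u\in U:2x-u\in\conv Y\}$.
\item Let $y\in Y\cup\{g\}$, $\xi\ne0$ and $D'=\{w\in D:\xi^\trans(w-y)\ge0\}$. Then $\vol D'\le(1-1/|X|)\vol D$, and $D'$ contains a translate of $\frac14\Sigma$.
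\end{enumerate}
\end{lem}

\section{Regret minimization with oracle} \label{secRegret}

Algorithm \ref{algMain} calls an oracle that returns a frame of the current polytope $D$.

{\bf Epochs:} The polytope is fixed within an epoch. To \emph{begin an epoch}, the algorithm obtains a frame $(g,X)$ of $D$, declares all candidates live ($\cL=U$), and sets $F_u=0$ for each $u\in U$.

{\bf Trials:} A \emph{trial} consists of all the steps in one epoch at which one candidate $u$ is used. These steps need not be consecutive. The function $F_u$ is the sum of their scores.

{\bf Tolerance:} Let $C^u$ be the cost paid so far in the trial of $u$. Let $m^u$ be the number of times in this trial that $u$ was selected in the middle of an episode. At step $t$, set
\begin{equation} \label{eqBeta}
\beta_u=4\sqrt{BC^u\iota_t}+12B\iota_t+Bm^u,\qquad\iota_t=\log(8t^4/\delta).
\end{equation}

\begin{algorithm}[t]
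\caption{Regret minimization with a frame oracle} \label{algMain}
\KwIn{$B$, $W$, $\delta$}
$D\leftarrow[-W,W]^d$, and begin an epoch\;
\For{$t=1,2,\ldots$ until the last episode ends}{
  \If{step $t$ opens an episode or an epoch, or $u\notin\cL$}{
    Select $u\in\argmin_{v\in\cL}J_v(s_t)$\;
  }
  Play $a_t=\pi_u(s_t)$, observe $c_t$ and $s_t'$, add $f_t$ to $F_u$, and update $\beta_u$\;
  \uIf{$F_u(y)<-\beta_u$ for some $y\in Y$}{
    Let $\xi$ be a supergradient of $F_u$ at $y$ (if it is zero, take any $\xi\ne0$)\;
    $D\leftarrow\{w\in D:\xi^\trans(w-y)\ge0\}$, and begin an epoch \quad(\emph{probe cut})\;
  }
  \ElseIf{$F_u(u)>3\beta_u$}{
    $\cL\leftarrow\cL\setminus\{u\}$ \quad(\emph{retirement})\;
    \If{$g\notin\conv\cL$}{
      Find $\xi\ne0$ with $\xi^\trans(v-g)\ge0$ for all $v\in\cL$\;
      $D\leftarrow\{w\in D:\xi^\trans(w-g)\ge0\}$, and begin an epoch \quad(\emph{center cut})\;
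    }
  }
}
\end{algorithm}

The main step of the analysis is deterministic. It holds for any concave $3$-Lipschitz scores, any tolerances, and any rule for selecting a live candidate.

\begin{prop}[Live candidates surround $w^\star$] \label{propHull}
Suppose the frames have size at most $n$, and that $|F_u(w^\star)|\le\beta_u-1$ when the tests are made at each of the first $t$ steps. Then $w^\star\in\conv\cL$ at the start of each of these steps. Moreover, these steps belong to at most
\[
N_t=2n^2d\log(3dWt)
\]
trials.
\end{prop}

\begin{thm}[General result] \label{thmGeneral}
Let Assumptions \ref{assBasic} and \ref{assReal} hold, and suppose the frames have size at most $n$. Put $\Gamma_t=BN_t\iota_t$ and $L_n=L+\log(nd)$. With probability at least $1-\delta$, at every step $t$,
\begin{equation} \label{eqAnytime}
C_t-G_t\le24\sqrt{\Gamma_tG_t}+220\,\Gamma_t.
\end{equation}
On the same event all $K$ episodes terminate, and
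\[
R(K)=O\Big(n\sqrt{dBB_\star K}\,L_n+n^2dBL_n^2\Big).
\]
\end{thm}

\begin{proof}[Proof sketch]
Appendix \ref{appGeneral} proves both statements. By \eqref{eqReflect} and Lemma \ref{lemFrame}(a), the reflection $2w^\star-g$ stays in $\conv\cL$. The algorithm also keeps $g$ there, so the midpoint $w^\star$ belongs to $\conv\cL$. Since $J_w(s)$ is concave in $w$, some live candidate is optimistic at each state. Cuts preserve a small ball around $w^\star$, so Lemma \ref{lemFrame}(b) limits their number. Each trial contributes at most $3\beta_u+1$ to the regret, and we sum over trials.
\end{proof}

\section{Oracle implementation} \label{secOracle}

For the initial cube, take $g=0$ and let $X$ be the $32^d$ points of the cube whose coordinates are odd multiples of $W/32$. Every later polytope arises from a cut as in Lemma \ref{lemFrame}(b). Algorithm \ref{algFrame} builds its frame from the previous one.

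\begin{algorithm}[t]
\caption{Updating a frame} \label{algFrame}
\KwIn{a frame $(g,X)$ of $D$ with core $\Sigma$, and the polytope $D'$ left by a cut}
$Z\leftarrow g+X+\frac1{32}X$\;
\ForEach{$g'\in Z$ with $g'+\frac1{16}\Sigma\subset D'$}{
  Let $\Sigma'$ be the core of $D'$ at $g'$\;
  Greedily choose a maximal $X'\subset(Z-g')\cap2(D'-g')$ in which no two distinct points differ by an element of $\frac1{64}\Sigma'$\;
}
\Return{a pair $(g',X')$ with the smallest $|X'|$}
\end{algorithm}

\begin{thm}[End-to-end algorithm] \label{thmMain}
Algorithm \ref{algFrame} always returns a frame of size at most $2^{11d}$. Under Assumptions \ref{assBasic} and \ref{assReal}, Algorithm \ref{algMain} with this oracle satisfies, with probability at least $1-\delta$,
\[
R(K)\le2^{O(d)}\Big(\sqrt{BB_\star K}\,L+BL^2\Big).
\]
Each step takes $2^{O(d)}$ greedy minimizations and arithmetic operations, apart from the convex hull tests and frame updates. On the same event, these take in total $2^{O(d)}\poly(L)$ arithmetic operations and linear programs, each program of size $2^{O(d)}\poly(L)$.
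\end{thm}

\begin{proof}[Proof sketch]
Substituting the covering of Definition \ref{defFrame} into itself shows that $Z$ is a much finer net of $D$. A cut leaves a translate of $\frac14\Sigma$, so this net is also fine enough for $D'$. Some $g'\in Z$ has a core of volume at least $4^{-d}\vol D'$, and a packing argument then bounds $|X'|$. See Appendix \ref{appMain}.
\end{proof}

The algorithm stores no transitions. Its regret and running time are polynomial whenever $d$ is logarithmic in the other parameters. We have not optimized the base of the exponential.

\section{Lower bound} \label{secLower}

One might hope that the exponential factor is only a start-up cost. In fact it multiplies $\sqrt K$.

\begin{thm}[Exponential coefficient] \label{thmLower}
Let $d\ge5$, $B\ge8$, $K\ge1$ and $m=\max\{4,\lfloor e^{(d-1)/144}\rfloor\}$. For every algorithm there is an instance with $m$ actions and unit costs, satisfying Assumptions \ref{assBasic} and \ref{assReal} with $B_\star=B$ and $W=2B$, on which
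\[
\E R(K)\ge\frac B{144}\min\big\{K,\sqrt{mK}\big\}.
\]
\end{thm}

\begin{proof}[Proof sketch]
We adapt the leaking complete graph of \citet{wwk}. In their instance, taking the optimal action reveals it quickly. In ours, it only perturbs two transition probabilities by order $\sqrt{m/K}$, so the problem is as hard as an $m$-armed bandit. See Appendix \ref{appLower}.
\end{proof}

In these instances each step ends the episode with probability at least $1/B$, so $\E T^2\le2B^2K^2$. A regret bound that holds with probability $1-K^{-2}$ therefore holds in expectation after adding $2B$. Thus, for $K\ge m$, Theorems \ref{thmMain} and \ref{thmLower} identify the optimal regret as $2^{\Theta(d)}B\sqrt K$, up to logarithmic factors.

\section{Extensions} \label{secExt}

The following results use Algorithm \ref{algFrame} as the oracle. They are proved in Appendix \ref{appExt}.

{\bf Linear advantages and approximation error:} After the first step of an episode, the score \eqref{eqScore} involves only differences between actions. The state values can therefore be arbitrary.

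\begin{cor} \label{corAdv}
In Assumption \ref{assReal}, require only that $|Q^\star(s,a)-b(s)-\phi(s,a)^\trans w^\star|\le\zeta$, where $\zeta\le c_{min}/28$ is known and $b$ is an unknown function that vanishes on initial states. With enlarged tolerances, the regret bound of Theorem \ref{thmMain} holds with an additional term $O(\zeta B_\star K/c_{min})$.
\end{cor}

If the initial state is fixed, an extra constant feature absorbs the value of $b$ there, so $b$ may be arbitrary. The additional term has no factor depending on $d$. In contrast, methods with polynomially many samples must in general amplify approximation error by roughly $\sqrt d$ \citep{du,lsw}.

{\bf Finite horizon:} Here the factor $d^{H+1}$ of backward regression is replaced by $2^{O(d)}$, and no simulator is needed.

\begin{cor} \label{corFinite}
Consider an $H$-step problem whose states record the stage and whose rewards sum to a number in $[0,1]$ on every trajectory. Suppose the optimal action values equal $\phi(s,a)^\trans w^\star$, with norms bounded as in Assumption \ref{assReal}. With probability at least $1-\delta$, regret $2^{O(d)}(\sqrt K\,L'+L'^2)$ is achievable, where $L'=\log(2HWK/\delta)$. Only the total reward of each episode has to be observed.
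\end{cor}

{\bf Average cost:} The method also works on a single trajectory, with no mixing assumption.

\begin{cor} \label{corAvg}
Suppose $\rho^\star+Q^\star(s,a)=c(s,a)+\sum_{s'}P(s'|s,a)J^\star(s')$, where $\rho^\star$ and the costs lie in $[0,1]$, and $J^\star=\min_aQ^\star(\cdot,a)$ has span at most a known $B\ge1$. Suppose $Q^\star(s,a)=b(s)+\phi(s,a)^\trans w^\star$ for some function $b$, with norms bounded as in Assumption \ref{assReal}. With probability at least $1-\delta$, one can ensure that for all $T$,
\[
\sum_{t\le T}(c_t-\rho^\star)\le2^{O(d)}\big(\sqrt{BT}\,L''+BL''^2\big),\qquad L''=\log(2WT/\delta).
\]
\end{cor}

\section{Conclusion}

Linear realizability alone permits horizon-free $\sqrt K$ regret, at a price exponential in the dimension and in nothing else. Three questions remain open here. The first is to find the correct base of the exponential. The second is to remove the need for a bound on $B_\star$. The third concerns finite horizon problems with an unrelated weight vector at each stage, to which our results apply only with $dH$ in place of $d$.

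\appendix

\section{Proof preliminaries} \label{appPrelim}

\subsection{Proof of Lemma \ref{lemFrame}}

Translate so that $g=0$. The core $\Sigma$ is then a symmetric convex subset of $D$. Write $h_A(\xi)=\max_{x\in A}\xi^\trans x$.

(a) From $\Sigma\subset D\subset X+\frac1{32}\Sigma$ we get $h_X\ge\frac{31}{32}h_\Sigma$, that is, $\conv X\supset\frac{31}{32}\Sigma$. Hence $0\in\conv U$ and $\conv Y\supset\frac{31}{128}\Sigma\supset\frac3{16}\Sigma$.

Fix $x\in D$ and a direction $\xi$, and let $q$ maximize $\xi^\trans q$ over $\Sigma$. The point $\frac23x+\frac1{32}q$ is a convex combination of $x$, $q$ and $0$, so it lies in $D$. It therefore equals $x'+\frac1{32}q'$ for some $x'\in X$ and $q'\in\Sigma$. The candidate
\[
u=3x'=2x+\tfrac3{32}(q-q')
\]
satisfies $2x-u\in\frac3{16}\Sigma\subset\conv Y$ and $\xi^\trans u\ge\xi^\trans(2x)$. As $\xi$ was arbitrary, no hyperplane strictly separates $2x$ from the finite set $\{u\in U:2x-u\in\conv Y\}$. So $2x$ lies in its convex hull.

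(b) Since $y\in\frac12D$, the set $y+\frac12\Sigma$ is contained in $D$. It is symmetric about $y$, so the cut removes half of its volume. The covering property gives $\vol D\le|X|32^{-d}\vol\Sigma$. The removed volume is thus at least
\[
2^{-d-1}\vol\Sigma\ge\frac{16^d}{2|X|}\vol D\ge\frac{\vol D}{|X|}.
\]
Finally, if $q$ maximizes $\xi^\trans q$ over $\Sigma$, then $y+\frac14q+\frac14\Sigma\subset D'$. \qed

\subsection{Concentration}

We need concentration only at $w^\star$, so no union bound over weight vectors is taken. The telescoping of squared values below is standard in horizon-free analyses \citep{tarb,chen}.

\begin{lem}[Valid tolerances] \label{lemConc}
With probability at least $1-\delta$, we have $|F_u(w^\star)|\le\beta_u-1$ whenever the tests are made.
\end{lem}

\begin{proof}
Number the trials in order of first use. Write $J_\tau=J^\star(s_\tau)$ and $J'_\tau=J^\star(s'_\tau)$. Let $p_\tau$ and $\sigma_\tau^2$ be the conditional mean and variance of $J'_\tau$, given everything before $s'_\tau$ is drawn. For $|\lambda|\le1/(10B)$, define
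\[
\eta_\tau(\lambda)=\lambda(J'_\tau-p_\tau)-2\lambda^2\big((J'_\tau)^2-p_\tau^2\big)=\lambda(J'_\tau-p_\tau)\big(1-2\lambda(J'_\tau+p_\tau)\big).
\]
The first form shows that its conditional mean is $-2\lambda^2\sigma_\tau^2$. The second shows that $|\eta_\tau|\le1.4|\lambda||J'_\tau-p_\tau|\le1$, so its conditional second moment is at most $2\lambda^2\sigma_\tau^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the conditional mean of $e^{\eta_\tau}$ is at most $1$.

The trial containing step $\tau$ is determined before $s'_\tau$ is drawn. So, for each trial $i$, the running product of $e^{\eta_\tau(\lambda)}$ over its steps is a nonnegative supermartingale. Apply Ville's maximal inequality for all integers $i,j\ge1$ and both values $\lambda=\pm1/(10Bj)$, each with failure probability $\delta/(2i(i+1)j(j+1))$. These probabilities sum to $\delta$. We work on the event that none of the inequalities fails.

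Fix a step $t$ with candidate $u$, and let $I$ be the set of steps of its trial up to $t$. The index of this trial is at most $t$. Put
\[
M=\sum_{\tau\in I}(J'_\tau-p_\tau),\qquad V=\sum_{\tau\in I}\big((J'_\tau)^2-p_\tau^2\big).
\]
For every $j\le t$ we then have
\begin{equation} \label{eqVille}
|M|\le\frac V{5Bj}+10Bj\iota_t.
\end{equation}

Split $I$ into segments of consecutive steps, starting a new segment at each selection of $u$. A segment stops only when the episode or the trial ends. Hence every segment except possibly the last finishes at $s_{goal}$, and telescoping gives $\sum_I((J'_\tau)^2-J_\tau^2)\le B^2$. By \eqref{eqBellman}, $J_\tau\le c_\tau+p_\tau$, so $J_\tau^2-p_\tau^2\le2Bc_\tau$. Therefore $V\le B^2+2BC^u$. Taking $j=\max\{1,\lceil\sqrt{C^u/(25B\iota_t)}\rceil\}\le t$ in \eqref{eqVille} yields
\[
|M|\le4\sqrt{BC^u\iota_t}+10B\iota_t+B/5.
\]

Realizability and \eqref{eqBellman} give
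\begin{equation} \label{eqTrueScore}
f_\tau(w^\star)=(1-o_\tau)J_\tau-p_\tau.
\end{equation}
Thus $F_u(w^\star)-M=\sum_I((1-o_\tau)J_\tau-J'_\tau)$. Telescoping over the segments shows that this lies in $[-B,Bm^u]$. Since $B\ge1$ and $\iota_t\ge2$, we have $B/5+B+1\le2B\iota_t$. Comparing with \eqref{eqBeta} finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thmGeneral}} \label{appGeneral}

\subsection{Proof of Proposition \ref{propHull}}

Let $\mathcal B$ be the Euclidean ball of radius $1/(3t)$ around $w^\star$. It lies in the initial cube. During the first $t$ steps every $F_u$ is $3t$-Lipschitz. So whenever the tests are made,
\begin{equation} \label{eqBall}
|F_u(x)|\le\beta_u\qquad\text{for all }x\in\mathcal B.
\end{equation}

Consider an epoch with $\mathcal B\subset D$, and fix $x\in\mathcal B$. The retirement test is reached only if $F_u\ge-\beta_u$ on $Y$. By concavity, the same inequality then holds on $\conv Y$. By \eqref{eqReflect} and \eqref{eqBall}, a candidate $u$ with $2x-u\in\conv Y$ is therefore never retired. Lemma \ref{lemFrame}(a) gives
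\begin{equation} \label{eqHull}
2x-g\in\conv\cL\qquad\text{throughout the epoch.}
\end{equation}
We also have $g\in\conv\cL$ at the start of each step. This holds initially by Lemma \ref{lemFrame}(a), and the epoch ends as soon as it fails. Averaging with \eqref{eqHull} gives $x\in\conv\cL$ at the start of each step.

Next we check that the cut ending the epoch keeps $x$. For a probe cut, the supergradient inequality gives
\[
\xi^\trans(x-y)\ge F_u(x)-F_u(y)>0.
\]
In particular, the supergradient is nonzero. For a center cut, \eqref{eqHull} gives $\xi^\trans(2x-2g)\ge0$. By induction on epochs, $\mathcal B\subset D$ throughout the first $t$ steps. Taking $x=w^\star$ proves the first claim.

The ball $\mathcal B$ contains a cube of side $2/(3td)$. If there have been $\ell$ cuts, Lemma \ref{lemFrame}(b) gives $e^{-\ell/n}(2W)^d\ge(2/(3td))^d$. Hence $\ell\le nd\log(3dWt)$. Each epoch has at most $n$ trials, so there are at most $n(\ell+1)\le N_t$ in total. \qed

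\subsection{Regret bound}

Work on the event of Lemma \ref{lemConc}, and fix a finite step $t$. By Proposition \ref{propHull} and concavity of $w\mapsto J_w(s)$, the candidate $u$ selected at an opening step $\tau$ satisfies
\[
J_u(s_\tau)\le J_{w^\star}(s_\tau)=J^\star(s_\tau).
\]
At every step the action is greedy for the candidate $u$ in use, so $\Delta_u(s_\tau,a_\tau)=0$. Therefore
\begin{equation} \label{eqOwn}
c_\tau-o_\tau J^\star(s_\tau)\le f_\tau(u).
\end{equation}

Consider the steps of one trial up to $t$. At the last of them, the left side of \eqref{eqOwn} is at most $1$. At the preceding one, if there is one, both tests were passed, so $F_u(u)\le3\beta_u$. Tolerances only increase during a trial. Hence the trial contributes at most
\[
12\sqrt{BC^u\iota_t}+36B\iota_t+3Bm^u+1
\]
to $C_t-G_t$, where $C^u$ and $m^u$ are its totals up to $t$.

There are at most $N_t$ trials, and their costs sum to $C_t$. Each selection in the middle of an episode immediately follows the end of a distinct trial, so the counts $m^u$ sum to at most $N_t$. By Cauchy--Schwarz,
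\begin{equation} \label{eqSelf}
C_t-G_t\le12\sqrt{\Gamma_tC_t}+38\,\Gamma_t.
\end{equation}
If $r=C_t-G_t$ is negative, \eqref{eqAnytime} is trivial. Otherwise,
\[
12\sqrt{\Gamma_tC_t}\le12\sqrt{\Gamma_tG_t}+12\sqrt{\Gamma_tr}\le12\sqrt{\Gamma_tG_t}+r/2+72\,\Gamma_t,
\]
and rearranging \eqref{eqSelf} gives \eqref{eqAnytime}. So far we have used \eqref{eqBellman}, $0\le J^\star\le B$ and $0\le c\le1$, but not $c_{min}>0$.

\subsection{Termination}

Since $G_t\le KB_\star$, \eqref{eqAnytime} shows that every executed step $t$ satisfies
\begin{equation} \label{eqTime}
c_{min}t\le C_t\le13KB_\star+232\,\Gamma_t.
\end{equation}
Using $\log t\le4t^{1/4}$, we have $\Gamma_t=O(n^2dB\log^2(8dW/\delta)\sqrt t)$. Thus \eqref{eqTime} forces
\[
\sqrt t=O\big(n^2dBK\log^2(8dW/\delta)/c_{min}\big).
\]
Hence $T$ is finite, $\log T=O(L_n)$, and $\Gamma_T=O(n^2dBL_n^2)$. Applying \eqref{eqAnytime} at $t=T$ proves the theorem. \qed

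\section{Proofs of Theorems \ref{thmMain} and \ref{thmLower}}

\subsection{Proof of Theorem \ref{thmMain}} \label{appMain}

{\bf Every pair considered is a frame:} Since $\Sigma\subset D-g\subset X+\frac1{32}\Sigma$, we have
\begin{equation} \label{eqFine}
D\subset g+X+\tfrac1{32}\big(X+\tfrac1{32}\Sigma\big)=Z+2^{-10}\Sigma.
\end{equation}
Let $g'$ pass the test in Algorithm \ref{algFrame}. Then $g'$ is interior to $D'$, and $\Sigma'\supset\frac1{16}\Sigma$. By \eqref{eqFine}, any $x\in D'$ can be written as $z+e$ with $z\in Z$ and $e\in\frac1{64}\Sigma'$. Moreover,
\[
z-g'\in(D'-g')+\Sigma'\subset2(D'-g').
\]
Maximality of $X'$ gives $z-g'\in X'+\frac1{64}\Sigma'$. So $x-g'\in X'+\frac1{32}\Sigma'$, as required.

{\bf Some pair is small:} We use the averaging argument of \citet{stein}. By Fubini's theorem,
\[
\int_{D'}\vol\big(D'\cap(2p-D')\big)\,dp=\int_{D'}\vol\big(\tfrac12(x+D')\big)\,dx=2^{-d}(\vol D')^2.
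\]
So the core $\Sigma_1$ of $D'$ at some point $g_1$ has volume at least $2^{-d}\vol D'$. By Lemma \ref{lemFrame}(b), there is also a point $g_2$ with $g_2+\frac14\Sigma\subset D'$. By convexity, the midpoint $\bar g$ of $g_1$ and $g_2$ satisfies $\bar g+\frac12\Sigma_1+\frac18\Sigma\subset D'$.

Use \eqref{eqFine} to choose $g'\in Z$ with $g'-\bar g\in2^{-10}\Sigma$. Then $g'+\frac12\Sigma_1+\frac1{16}\Sigma\subset D'$. This $g'$ passes the test, and its core satisfies $\vol\Sigma'\ge4^{-d}\vol D'$. The sets $x'+\frac1{128}\Sigma'$, for $x'\in X'$, are disjoint subsets of $\frac{257}{128}(D'-g')$. Comparing volumes gives
\[
|X'|\le257^d\,4^d\le2^{11d}.
\]
The regret bound now follows from Theorem \ref{thmGeneral} with $n=2^{11d}$.

{\bf Computation:} For each candidate $u$ of the current epoch, store $C^u$, $m^u$ and $F_u(u)$. Also store the value and a supergradient of $F_u$ at each probe. A supergradient of $f_t$ at $y$ is
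\[
(1-o_t)\phi(s_t,\pi_y(s_t))-\phi(s_t,a_t).
\]
So one step, including a selection, takes $O(n)$ greedy minimizations and $O(nd)$ further operations.

On the event of Theorem \ref{thmGeneral} there are $2^{O(d)}L$ retirements and cuts. Each retirement needs one linear program, which tests whether $g\in\conv\cL$ and otherwise returns $\xi$. After $\ell$ cuts, the polytopes and their cores are described by $O(d+\ell)$ inequalities. All containment tests in one call of Algorithm \ref{algFrame} reduce to computing $h_\Sigma$ at the normals of the inequalities of $D'$, which takes $O(d+\ell)$ linear programs. The rest of the call takes $|Z|^3\poly(d,\ell)$ operations, and $|Z|\le n^2$.

Frame coordinates are $O(W)$ in magnitude and are integer multiples of $32^{-\ell-1}W$. Their bit lengths therefore grow only linearly in $\ell$. \qed

\subsection{Proof of Theorem \ref{thmLower}} \label{appLower}

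{\bf Vectors:} Choose unit vectors $v_1,\ldots,v_m\in\R^{d-1}$ with $|v_i^\trans v_j|\le1/6$ for $i\ne j$. If $m=4$, take them orthonormal. Otherwise take independent normalized sign vectors. By Hoeffding's inequality a pair fails with probability at most $2e^{-(d-1)/72}$, so a valid choice exists.

Set $v_0=0$. For $0\le i\le m$ and $1\le j\le m$, let $p_{ij}=\frac13+v_i^\trans v_j\in[\frac16,\frac12]$ if $i\ne j$, and let $p_{jj}=0$. For $\sigma\in\{1,\ldots,m\}$, define
\[
V_\sigma(i)=\max_jp_{ij}v_j^\trans v_\sigma,\qquad r_\sigma(i,j)=p_{ij}\big(v_j^\trans v_\sigma-V_\sigma(j)\big).
\]
In the maximum, the terms with $j\ne\sigma$ are at most $1/12$. Hence $V_\sigma(i)=\frac13+v_i^\trans v_\sigma$ for $i\ne\sigma$, and $V_\sigma(\sigma)\in[0,\frac1{12}]$. It follows that $r_\sigma(i,j)=-p_{ij}/3$ for $j\ne\sigma$, and that $r_\sigma(i,\sigma)\in[0,\frac12]$. For a reference instance, put $r_0(i,j)=-p_{ij}/3$ for all $j$.

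{\bf Instances:} Let $\epsilon=\frac1{20}\min\{1,\sqrt{m/K}\}$. The states are $0,\ldots,m$, a delay state $z$, and $s_{goal}$. The actions are $1,\ldots,m$, each step costs $1$, and every episode starts at $0$. In instance $\sigma\in\{0,\ldots,m\}$, action $j$ at state $i$ leads to state $j$ with probability $p_{ij}$. It leads to $z$ with probability
\[
q_{ij}=\frac{1-p_{ij}}2-\frac1B-\epsilon\,r_\sigma(i,j)\ge\frac1{10},
\]
and to $s_{goal}$ with the remaining probability, which is at least $1/5$. At $z$, every action leads to $s_{goal}$ with probability $1/B$ and otherwise stays at $z$. All policies are proper.

{\bf Realizability:} For $\sigma\ge1$, we claim that
\[
Q^\star(z,j)=B,\qquad Q^\star(i,j)=B/2-\epsilon Bp_{ij}v_j^\trans v_\sigma.
\]
These values satisfy \eqref{eqBellman} at $z$. They give $J^\star(j)=B/2-\epsilon BV_\sigma(j)$, and
\[
1+p_{ij}J^\star(j)+q_{ij}B=B/2-\epsilon B\big(p_{ij}V_\sigma(j)+r_\sigma(i,j)\big)=Q^\star(i,j).
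\]
This proves the claim. Thus $B_\star=B$, and Assumption \ref{assReal} holds with
\[
\phi(i,j)=(\tfrac12,\,p_{ij}v_j),\qquad\phi(z,j)=(1,0),\qquad\phi(s_{goal},j)=0,\qquad w^\star=B(1,-\epsilon v_\sigma).
\]
The features do not depend on $\sigma$.

{\bf Regret:} We use the averaging argument of \citet{auer}. Instances $0$ and $\sigma$ differ only when action $\sigma$ is taken at one of the states $0,\ldots,m$. Let $A_\sigma$ count such steps. At each of them, the probabilities of $z$ and $s_{goal}$ differ by at most $2\epsilon/3$. Bounding relative entropy by the $\chi^2$ divergence, each such step contributes at most $\frac49\epsilon^2(10+5)\le7\epsilon^2$. By the chain rule, the relative entropy of the history under instance $0$ with respect to instance $\sigma$ is at most $7\epsilon^2\E_0A_\sigma$. Since $p_{ij}\le1/2$, we have $\sum_\sigma\E_0A_\sigma\le2K$.

Let $K_\sigma\le K$ count the episodes whose first action is $\sigma$. Pinsker's and Jensen's inequalities give
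\[
\frac1m\sum_{\sigma=1}^m\E_\sigma K_\sigma\le\frac Km+\frac Km\sum_{\sigma=1}^m\sqrt{\tfrac72\epsilon^2\E_0A_\sigma}\le\frac Km+K\epsilon\sqrt{\frac{7K}m}\le\frac K2.
\]
Fix $\sigma$ with $\E_\sigma K_\sigma\le K/2$. Because $\E_\sigma T<\infty$, optional stopping gives
\[
\E_\sigma R(K)=\E_\sigma\sum_{t\le T}\big(Q^\star(s_t,a_t)-J^\star(s_t)\big).
\]
All terms are nonnegative. A first action other than $\sigma$ contributes at least $\epsilon B(\frac13-\frac1{18})=\frac5{18}\epsilon B$. Hence $\E_\sigma R(K)\ge\frac5{36}\epsilon BK$, which is the stated bound. \qed

\section{Section \ref{secExt} details} \label{appExt}

\subsection{Proof of Corollary \ref{corAdv}}

Increase $\beta_u$ by $2\zeta$ for each step of the trial so far. The function $b$ cancels in differences between actions, so $\Delta_{w^\star}$ is within $2\zeta$ of $Q^\star-J^\star$. At initial states, $\phi^\trans w^\star$ is within $\zeta$ of $Q^\star$. Thus \eqref{eqTrueScore} holds up to an error of $2\zeta$ per step, and Lemma \ref{lemConc} remains true. Proposition \ref{propHull} applies as before.

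At initial states $J_{w^\star}\le J^\star+\zeta$, so \eqref{eqOwn} holds with $\zeta$ added on the right. Consequently \eqref{eqSelf} gains a term $7\zeta t$, while \eqref{eqAnytime} and \eqref{eqTime} gain $14\zeta t$. Since $14\zeta\le c_{min}/2$, we get
\[
c_{min}t\le26KB_\star+464\,\Gamma_t.
\]
Termination and the bound on $\Gamma_T$ follow as before. Finally, $14\zeta T\le364\,\zeta KB_\star/c_{min}+232\,\Gamma_T$. \qed

\subsection{Proof of Corollary \ref{corFinite}}

Add to the state the reward $\varrho$ collected so far in the episode, keeping only reachable pairs. Charge nothing for the first $H$ steps. Then append one step with $\phi=0$ and cost $1-\varrho$, leading to $s_{goal}$. This SSP has the same regret as the original problem. Its optimal state-action cost-to-go is $1-\varrho-\phi(s,a)^\trans w^\star$, which lies in $[0,1]$ and satisfies \eqref{eqBellman}.

This function has the form in Corollary \ref{corAdv}, with $\zeta=0$, $b=-\varrho$, features $(1,-\phi)/\sqrt2$ and weights $\sqrt2(1,w^\star)$. The algorithm needs $\varrho$ only at the appended step. The proof of \eqref{eqAnytime} did not use $c_{min}>0$, so we may apply it with $B=1$ and $t=K(H+1)$. \qed

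\subsection{Proof of Corollary \ref{corAvg}}

Shift $J^\star$, $Q^\star$ and $b$ by a common constant so that $0\le J^\star\le B$. Run Algorithm \ref{algMain} on pairs $(w,\rho)\in\R^{d+1}$, with target $(w^\star,\rho^\star)$ and with $W+1$ in place of $W$. Use the concave, $3$-Lipschitz scores
\[
f_t(w,\rho)=c_t-\rho-\Delta_w(s_t,a_t).
\]
After each retirement and at the start of each epoch, select the live candidate with the smallest $\rho$, and play greedily for its $w$. Each trial is then a single segment, and we set $m^u=1$.

Identity \eqref{eqTrueScore} holds at the target with $o_\tau=0$. Also $J_\tau\le c_\tau+p_\tau$, because $\rho^\star\ge0$. So the proof of Lemma \ref{lemConc} applies. By Proposition \ref{propHull}, the selected candidate has $\rho\le\rho^\star$, which gives $c_\tau-\rho^\star\le f_\tau(u)$ in place of \eqref{eqOwn}. Summing over trials as in \eqref{eqSelf} and using $C_T\le T$, we obtain
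\[
\sum_{t\le T}(c_t-\rho^\star)\le12\sqrt{\Gamma_TT}+38\,\Gamma_T,
\]
where $\Gamma_T\le2^{O(d)}BL''^2$. \qed

\end{document}
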